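# Global Convergence of Nonsmooth Schur–Newton Methods: A Dichotomy for Semialgebraic Block Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsmooth Schur–Newton methods converge globally if the nonsmooth part of the energy is separable. We determine how far separability can be relaxed. For a closed convex semialgebraic set $K$, the method with exact line search converges for all uniquely solvable saddle point problems with blockwise constraint $K$ if and only if $K$ is a polyhedron. One disc and three sign constraints, coupled by a quadratic energy, suffice for failure from an open set of initial iterates. This happens for all strong Wolfe step sizes with prescribed parameters, although every Newton matrix is a positive definite Hessian. A corresponding criterion is proved for general semialgebraic convex block terms combined with scalar ones.

## 1. Introduction

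This paper concerns set-valued saddle point problems

$$u^*\in\mathbb R^n,\ w^*\in\mathbb R^m:\qquad \begin{pmatrix}F&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix},\qquad F=\partial(J_0+\varphi),\tag{1}$$

where $J_0$ is smooth and strongly convex and $\varphi(u)=\sum_i\varphi_i(u_i)$ acts on blocks $u_i$ of unknowns. Scalar blocks appear in Cahn–Hilliard equations. Multicomponent phase fields lead to simplex constraints, and plasticity and friction lead to Euclidean norms or to ball constraints.

Schur–Newton methods eliminate $u$ and apply a damped Newton iteration to the resulting convex dual functional. They go back to Gräser and Kornhuber [7]. Gräser [5] proved global convergence for scalar, piecewise smooth $\varphi_i$, using two safeguards: large second derivatives of $\varphi$ are truncated, and the Newton matrix is regularized on its kernel. Simplex constraints were treated in [6, 8], and a globally convergent dual Newton method for degenerate polyhedral projections was recently given in [4]. The multigrid method used to evaluate $F^{-1}$ converges for block-separable terms without any polyhedrality assumption [9]. This suggests asking whether the outer iteration has the same scope.

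We show that it does not, and we identify its scope among semialgebraic block terms. Call $\varphi_i$ *flat* if its linearization uses only finitely many reduced spaces (Definition 3.1). The argument of [5] extends to flat terms, which include polyhedral constraints and Euclidean norms. Our main result is the converse.

- Every closed convex set with a curved $C^4$ boundary piece gives a problem with $m=3$, $C=0$ and quadratic $J_0$ on which the method fails. From an open set of initial iterates the primal iterates converge to an infeasible point. This holds for every choice of step sizes that reduce the modulus of the directional derivative by a prescribed factor $\epsilon<1$ (Theorem 6.1). For a disc, $n=6$ suffices.
- Every semialgebraic convex block term that is not flat gives such a problem when combined with scalar obstacles, provided that the truncation threshold and $\epsilon$ are small (Theorem 6.2).

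Pure Armijo backtracking is not covered by these counterexamples.

Failure of line search Newton methods at degenerate Hessians has been studied by Byrd, Marazzi, and Nocedal [3], Mascarenhas [12], and Jarre and Toint [11]. The last authors give strictly convex $C^2$ examples. For exact line search they prescribe one sequence of directions and perturb the function until these become Newton directions. Further smooth convex counterexamples, obtained by interpolation, are due to Bolte and Pauwels [2]. Such freedom is not available here: the nonlinearity is given, and only finitely many matrix entries can be chosen. We do borrow from Powell [13] and Mascarenhas [12] the idea of an orbit that approaches the vertices of a polygon while a transversal coordinate decays geometrically. The new ingredient is a mechanism by which any curved kink produces such an orbit, and makes it attracting.

Sections 2 and 3 describe the problem and the method and prove convergence for flat terms. Section 4 derives a normal form for curved terms. Section 5 analyzes a model problem, and Section 6 draws the conclusions.

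## 2. Problem Formulation

We use the following assumptions.

**(A1)** $J_0\in C^2(\mathbb R^n)$, and $\gamma_0I\le\nabla^2J_0\le\Gamma_0I$ with constants $\gamma_0,\Gamma_0>0$.

**(A2)** $\mathbb R^n=\prod_i\mathbb R^{n_i}$ and $\varphi(u)=\sum_i\varphi_i(u_i)$ with proper, convex, lower semicontinuous $\varphi_i:\mathbb R^{n_i}\to\mathbb R\cup\{\infty\}$.

**(A3)** $B\in\mathbb R^{m,n}$, $f\in\mathbb R^n$, $g\in\mathbb R^m$, and $C=C^T\in\mathbb R^{m,m}$ is positive semidefinite.

**(A4)** Problem (1) has exactly one solution.

Let $J=J_0+\varphi$. By strong convexity, $F^{-1}=\nabla J^*$ is single-valued and Lipschitz continuous. As in [5, Section 3], problem (1) is equivalent to minimizing the convex functional

$$h(w)=J^*(f-B^Tw)+\tfrac12\langle Cw,w\rangle+\langle g,w\rangle,$$

whose gradient is

$$\nabla h(w)=g+Cw-Bu(w),\qquad u(w)=F^{-1}(f-B^Tw).$$

By (A4), $h$ has a unique minimizer and hence compact sublevel sets.

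We write $\|\cdot\|$ for the Euclidean norm, $\Pi_T$ for the orthogonal projection onto a subspace $T$, $M^+$ for the pseudoinverse of $M$, and $\chi_K$ for the indicator functional of $K$.

## 3. Schur–Newton Methods for Block-Separable Problems

### 3.1. Linearization

Throughout, $\psi$ is a proper, convex, lower semicontinuous function on $\mathbb R^k$, and $P_\psi=(I+\partial\psi)^{-1}$. This map is nonexpansive and is the gradient of a convex function. Where it is continuously differentiable, $P_\psi'$ is therefore symmetric with $0\le P'_\psi\le I$.

**Definition 3.1.** A point $p$ is *regular* for $\psi$ if, near $p$, the map $P_\psi$ is $C^3$ and $P_\psi'$ has constant rank. Then $\operatorname{ran}P'_\psi(p)$ is the *reduced space* at $p$. We call $\psi$ *flat* if it has finitely many reduced spaces. We call it *curved* if the reduced space is not locally constant on the set of regular points.

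Functions of one variable are flat. Indicator functionals of polyhedra are flat, because $P_\psi$ is piecewise affine. The Euclidean norm is flat with reduced spaces $\{0\}$ and $\mathbb R^k$. For $k\ge2$ the indicator functional of the unit ball and the function $\max\{\|v\|-1,0\}$ are curved, since in both cases $P_\psi(p)=p/\|p\|$ for $1<\|p\|<2$.

For $y\in\mathbb R^n$ put $u=F^{-1}(y)$ and $p=u+y-\nabla J_0(u)$, so that $u_i=P_{\varphi_i}(p_i)$. For a symmetric matrix $0\le D\le I$ with range $T$ define

$$Z(u,D)=\big(\Pi_T\nabla^2J_0(u)\Pi_T+D^+-\Pi_T\big)^+.$$

**Lemma 3.1.** *If all $p_i$ are regular, then $F^{-1}$ is $C^1$ near $y$, and its derivative at $y$ is $Z(u,P_\varphi'(p))$. If $J_0$ is quadratic, $F^{-1}$ is $C^3$ near $y$.*

*Proof.* Let $D=P_\varphi'(p)$. The linearization of $u=P_\varphi(u+y-\nabla J_0(u))$ is $\dot u=D(\dot u+\dot y-\nabla^2J_0(u)\dot u)$. It is equivalent to

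$$\dot u\in T,\qquad \big(\Pi_T\nabla^2J_0(u)\Pi_T+D^+-\Pi_T\big)\dot u=\Pi_T\dot y.$$

The matrix is positive definite on $T$, so the implicit function theorem applies. □

Fix a truncation threshold $\delta\in(0,1)$ and a symmetric positive definite $\tilde C\in\mathbb R^{m,m}$. Given $w$, take $y=f-B^Tw$. Put $D_i=P'_{\varphi_i}(p_i)$ if $p_i$ is regular and all nonzero eigenvalues of this matrix exceed $\delta$. Otherwise put $D_i=0$. Define

$$S'(w)=BZ\big(u(w),\operatorname{diag}(D_i)\big)B^T+C,\qquad S''(w)=S'(w)+\Pi_{\ker S'(w)}\tilde C\,\Pi_{\ker S'(w)}.$$

The Schur–Newton method reads

$$w^{\nu+1}=w^\nu+\rho_\nu d^\nu,\qquad d^\nu=-S''(w^\nu)^{-1}\nabla h(w^\nu).\tag{2}$$

For a scalar block, $P_{\varphi_i}'=1/(1+\varphi_i'')$ where $\varphi_i$ is smooth. At regular points (2) is thus the method of [5, Section 6], with the bound $1/\delta-1$ on second derivatives and without the optional extra correction.

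We call $w$ *ordinary* if all $p_i$ are regular and all nonzero eigenvalues of $P_\varphi'(p)$ exceed $\delta$. Then $S'(w)=\nabla^2h(w)$ by Lemma 3.1. Our counterexamples will have $S''=\nabla^2h$ at all iterates. They depend neither on $\tilde C$ nor on the convention at irregular points.

### 3.2. Step Sizes and Convergence

Step sizes are *efficient* if there is $c_S>0$ such that

$$h(w^{\nu+1})\le h(w^\nu)-c_S\langle\nabla h(w^\nu),d^\nu\rangle^2/\|d^\nu\|^2\qquad\text{whenever }d^\nu\neq0.$$

For $\epsilon\in[0,1)$ they are *$\epsilon$-admissible* if

$$|\langle\nabla h(w^\nu+\rho_\nu d^\nu),d^\nu\rangle|\le\epsilon\,|\langle\nabla h(w^\nu),d^\nu\rangle|.\tag{3}$$

Exact line search has both properties, because $\nabla h$ is Lipschitz continuous. The rule of [5, Proposition 4.2] and the strong Wolfe rule also imply (3).

The next result follows by the argument of [5, Theorem 6.1].

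**Theorem 3.1.** *Assume (A1)–(A4). Let all $\varphi_i$ be flat, or let $C$ be positive definite. Then (2) with efficient step sizes converges to $w^*$ for every $w^0$.*

*Proof.* Let $T$ be the range of $\operatorname{diag}(D_i)$. Then $(\Gamma_0+1/\delta)^{-1}\Pi_T\le Z\le\gamma_0^{-1}\Pi_T$. Hence $S'(w)$ is spectrally equivalent to $B\Pi_TB^T+C$, uniformly in $w$. In the first case only finitely many $T$ occur. In the second case this matrix lies between $C$ and $BB^T+C$. In both cases the nonzero eigenvalues of $S'(w)$, and thus all eigenvalues of $S''(w)$, lie in a fixed interval $[\gamma,\Gamma]\subset(0,\infty)$. Therefore

$$h(w^{\nu+1})\le h(w^\nu)-c_S(\gamma/\Gamma)^2\|\nabla h(w^\nu)\|^2.$$

So $\nabla h(w^\nu)\to0$, and compactness of the sublevel sets gives $w^\nu\to w^*$. □

## 4. Derivatives at Curved Kinks

Translating a block variable or adding an affine function to $\varphi_i$ can be compensated in $J_0$, $f$, and $g$ without changing the iteration (2). We use these operations to normalize curved terms.

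**Definition 4.1.** Let $\Lambda\subset(0,\infty)$ be a nonempty open interval. The function $\psi$ is in *normal form on $\Lambda$* if $\psi(0)=0$ and there are a subspace $T$, a unit vector $e\in T$, a vector $\mathbf n$, and a symmetric positive semidefinite $Q=\Pi_TQ\Pi_T$ with the following properties for all $\lambda\in\Lambda$. The point $\lambda\mathbf n$ is regular and $P_\psi(\lambda\mathbf n)=0$. The matrix $D_\lambda=P_\psi'(\lambda\mathbf n)$ has range $T$, its nonzero eigenvalues exceed $\delta$, and

$$(D_\lambda^+-\Pi_T+Q)e=\lambda e.$$

A closed convex set $K$ has a *curved boundary piece* if, near some point, its relative boundary is a $C^4$ hypersurface of $\operatorname{aff}K$ with nonzero shape operator at that point.

**Lemma 4.1.** *Up to the above operations the following holds.*

*(a) If $K$ has a curved boundary piece, then $\chi_K$ is in normal form on $(0,1/\delta-1)$ for every $\delta\in(0,1)$.*

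*(b) If $\psi$ is curved, there are $\delta_0>0$ and $\Lambda$ such that $\psi$ is in normal form on $\Lambda$ for all $\delta<\delta_0$.*

*Proof.* (a) Move the boundary point to $0$. The projection $P$ onto $K$ satisfies $P=P\circ\Pi_{\operatorname{aff}K}$, so we may work in $\operatorname{aff}K$. Let $T$ be the tangent space of the boundary at $0$, and let $\mathbf n(v)$ be an outer normal field of constant length. Choose the length such that the positive semidefinite matrix $W=\Pi_T\mathbf n'(0)\Pi_T$ has largest eigenvalue $1$. Let $e$ be a corresponding unit eigenvector, and put $\mathbf n=\mathbf n(0)$.

For $\lambda>0$ the $C^3$ map $(v,\sigma)\mapsto v+\sigma\mathbf n(v)$ on $\partial K\times(0,\infty)$ has an invertible derivative at $(0,\lambda)$, and $P(v+\sigma\mathbf n(v))=v$. Hence $\lambda\mathbf n$ is regular and $D_\lambda^+=\Pi_T+\lambda W$. Take $Q=0$.

(b) Write $P=P_\psi$, and take a regular point near which the reduced space is not constant. By the constant rank theorem, $P$ maps a small neighborhood $U$ of this point onto a $C^3$ manifold $\mathcal M$ with tangent spaces $T_{P(p)}\mathcal M=\operatorname{ran}P'(p)$, and with connected fibers. By symmetry of $P'$, the fiber over $v$ has the tangent space $(T_v\mathcal M)^\perp$ at each of its points. So it is a relatively open part of an affine space. (This observation is classical, cf. [10].)

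The tangent spaces of $\mathcal M$ are not locally constant. Hence there are $v_0=P(p_0)$ with $p_0\in U$, and a normal field $\mathbf n(v)$ near $v_0$, whose shape operator $W=\Pi_T\mathbf n'(v_0)\Pi_T$ is nonzero. Here $T=T_{v_0}\mathcal M$. Since $W$ is symmetric, we can scale the field such that $We=e$ for a unit vector $e\in T$. Put $\mathbf n=\mathbf n(v_0)$.

For $p$ near $p_0$ and small $|\sigma|$ we have $P(p+\sigma\mathbf n(P(p)))=P(p)$. Thus $D(\sigma)=P'(p_0+\sigma\mathbf n)$ has range $T$, and differentiation at $p_0$ yields

$$D(\sigma)\big(I+\sigma WD(0)\big)=D(0),\qquad\text{that is,}\qquad D(\sigma)^+=D(0)^++\sigma W.$$

Choose $\lambda_0>\|D(0)^+\|$ and $Q=(\lambda_0+1)\Pi_T-D(0)^+$. Then $(D(\sigma)^+-\Pi_T+Q)e=(\lambda_0+\sigma)e$. The function

$$v\mapsto\psi(v_0+v)-\psi(v_0)-\langle p_0-v_0-\lambda_0\mathbf n,v\rangle$$

has the resolvent $p\mapsto P(p+p_0-\lambda_0\mathbf n)-v_0$. It is therefore in normal form on a small interval around $\lambda_0$ for all small $\delta$. □

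Let $\psi$ be in normal form, and let $t>0$, $G=tI+Q$, and $R=(G+\partial\psi)^{-1}$. For $\lambda\in\Lambda$ we have $R(\lambda\mathbf n)=0$. By Lemma 3.1, $R$ is $C^3$ near $\lambda\mathbf n$ with $R'(\lambda\mathbf n)e=e/(t+\lambda)$. Define

$$E(\xi,\lambda)=\max_v\big(\langle\xi e+\lambda\mathbf n,v\rangle-\tfrac12\langle Gv,v\rangle-\psi(v)\big).$$

Its partial derivatives are $E_\xi=\langle e,v\rangle$ and $E_\lambda=\langle\mathbf n,v\rangle$, where $v=R(\xi e+\lambda\mathbf n)$.

**Lemma 4.2.** *The function $E$ is $C^4$ near $\{0\}\times\Lambda$. With $\ell=t+\lambda$ we have, as $\xi\to0$ and locally uniformly in $\lambda\in\Lambda$,*

$$E_\xi=\frac\xi\ell+o(\xi),\qquad E_\lambda=-\frac{\xi^2}{2\ell^2}+o(\xi^2),$$

$$E_{\xi\xi}=\frac1\ell+o(1),\qquad E_{\xi\lambda}=-\frac\xi{\ell^2}+o(\xi),\qquad E_{\lambda\lambda}=\frac{\xi^2}{\ell^3}+o(\xi^2).$$

*Proof.* The smoothness follows from that of $R$. On $\{0\}\times\Lambda$ we have $E=E_\xi=0$ and $E_{\xi\xi}=1/\ell$. Differentiate these identities up to twice in $\lambda$ and apply Taylor's formula in $\xi$. □

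For example, the unit disc with center $(0,-1)$ gives $e=(1,0)$, $\mathbf n=(0,1)$, and $E=\sqrt{\xi^2+\ell^2}-\ell$ for $\lambda>0$.

## 5. A Model Problem

Throughout this section $\psi$ is in normal form on $\Lambda$. We construct a problem for which a non-minimal level set of $h$ contains a polygon, with one scalar obstacle for each edge. The curved block makes the Newton direction long and almost parallel to an edge. The line search stops near the next vertex, where the next scalar variable leaves its obstacle. The coupling in $J_0$ pushes the previous variable back onto its obstacle, and the process repeats.

### 5.1. Construction

Let $N\ge3$, and read indices $j=1,\dots,N$ cyclically. The parameters are:

- numbers $\lambda_1>\dots>\lambda_N$ in $\Lambda$ and $t,c,L_1,\dots,L_N>0$;
- a vector $b\in\mathbb R^N$ and a symmetric $A\in\mathbb R^{N,N}$ such that $A-bb^T/t$ is positive definite.

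Put $\ell_j=t+\lambda_j$. The points $X_j=(\lambda_j,\lambda_j^2)$ are the consecutive vertices of a convex polygon. Define affine functions $\eta_j$ on $\mathbb R^2$ by

$$\eta_j(X_j)=\eta_j(X_{j+1})=0,\qquad \eta_{j+1}(X_j)=-L_j.$$

Then $\eta_j(X_i)<0$ for $i\notin\{j,j+1\}$. Let $q_j=\nabla\eta_j$ and $\bar q=(1,0)^T$. The pairs $q_j,q_{j+1}$ and $q_j,\bar q$ are linearly independent.

The unknowns are $u=(v,a,s)\in\mathbb R^k\times\mathbb R^N\times\mathbb R$ and $w=(x,z)\in\mathbb R^2\times\mathbb R$. We write $\lambda$ for the first component of $x$. The data are

$$\begin{aligned}
J_0(u)&=\tfrac12\langle Gv,v\rangle-\langle b,a\rangle\langle e,v\rangle+\tfrac12\langle Aa,a\rangle+\frac{s^2}{2c},\\
\varphi(u)&=\psi(v)+\textstyle\sum_j\chi_{[0,\infty)}(a_j),\\
f-B^Tw&=\big(ze+\lambda\mathbf n,\ \eta(x),\ z\big),\qquad C=0,\qquad g=(0,0,1)^T.
\end{aligned}\tag{4}$$

Completing the square in $v$ shows (A1).

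The point $u(w)$ is characterized by $v=R(\xi e+\lambda\mathbf n)$, $s=cz$, and

$$a\ge0,\qquad\mu:=Aa-\theta b-\eta(x)\ge0,\qquad\langle a,\mu\rangle=0,\tag{5}$$

where

$$\xi=z+\langle b,a\rangle,\qquad\theta=E_\xi(\xi,\lambda).$$

In particular, any solution $a$ of (5) equals $a(w)$. Moreover,

$$\nabla_xh=\textstyle\sum_ja_jq_j+E_\lambda(\xi,\lambda)\bar q,\qquad\partial_zh=1+\theta+cz.\tag{6}$$

The resolvent arguments of the blocks are $v+\xi e+\lambda\mathbf n-Gv=\lambda\mathbf n+O(\xi)$, the numbers $a_j-\mu_j$, and $s$. Hence $w$ is ordinary if $\lambda$ lies in a compact subset of $\Lambda$, $|\xi|$ is small, and $a_j+\mu_j>0$ for all $j$.

**Lemma 5.1.** *Given the other parameters, $c$ can be chosen such that (A4) holds and $h$ is $C^4$ near $w^*$ with positive definite Hessian. In addition, $\|a(w^*)\|$ and $|s(w^*)+1|$ can be made arbitrarily small.*

*Proof.* Write $\bar q=\gamma_1q_1+\gamma_Nq_N$. Testing with $X_N-X_1$ and $X_2-X_1$ shows $\gamma_1,\gamma_N>0$. Treat $\xi$ as a parameter. Put $a_i=-\gamma_iE_\lambda(\xi,\lambda)$ for $i\in\{1,N\}$, and $a_i=0$ otherwise.

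For $\xi=0$ the equations $\mu_1=\mu_N=0$ reduce to $\eta_1(x)=\eta_N(x)=0$. By the implicit function theorem they have a solution $x$ for small $\xi$, and $x\to X_1$ as $\xi\to0$. For small $\xi<0$, Lemma 4.2 shows that $a_1,a_N$ are positive and of order $\xi^2$. The other $\mu_i$ are positive, and $z=\xi-\langle b,a\rangle<0$.

With $c=-(1+\theta)/z>0$, the point $w^*=(x,z)$ is ordinary, and (6) gives $\nabla h(w^*)=0$. The range of $Z$ contains the coordinate directions of $a_1,a_N,s$, and $B$ maps their span onto $\mathbb R^3$. So $\nabla^2h(w^*)=BZB^T$ is positive definite, and $w^*$ is the only minimizer of the convex function $h$. Letting $\xi\to0$ gives the last assertion. □

To describe the cycle, define

$$\kappa_j(r)=\frac{(1+b_jr)(\lambda_j-\lambda_{j+1})}{\ell_j},\qquad \Phi_j(r,r')=A_{j,j+1}r'-A_{jj}r-\frac{b_j(b_{j+1}r'-b_jr)}{\ell_{j+1}}.$$

In Sections 5.2 and 5.3 all parameters and $\epsilon\in[0,1)$ are fixed. We assume the following condition, which does not involve $c$.

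**(C)** There are nonempty compact intervals $I_j\subset(0,\infty)$ such that for all $j$, all $r\in I_j$, and all $r'=\vartheta\kappa_j(r)/L_j$ with $|\vartheta-1|\le\epsilon$,

$$0<\kappa_j(r)<1,\qquad\frac{r'}{1-\kappa_j(r)}\in\operatorname{int}I_{j+1},\qquad\Phi_j(r,r')>0.$$

For $\zeta>0$ let

$$\Sigma_j(\zeta)=\big\{w:\ 0<z<\zeta,\ \ \|x-X_j\|<\sqrt z,\ \ a_j(w)/z\in\operatorname{int}I_j,\ \ \mu_i(w)>0\text{ for }i\ne j\big\}.$$

On this set $a_j$ is the only nonzero component of $a$.

**Lemma 5.2.** *The set $\Sigma_1(\zeta)$ is open and nonempty.*

*Proof.* Openness follows from the continuity of $u(w)$. Fix $r\in\operatorname{int}I_1$ and consider

$$\eta_N(x)=-z^{3/4},\qquad\eta_1(x)=A_{11}rz-b_1E_\xi\big((1+b_1r)z,\lambda\big).$$

The implicit function theorem with parameter $z^{1/4}$ gives a solution $x=X_1+O(z^{3/4})$ for small $z>0$. Take $a_1=rz$ and $a_i=0$ otherwise. Then $\mu_1=0$ and $\mu_N=z^{3/4}+O(z)$, while the remaining $\mu_i$ tend to $-\eta_i(X_1)>0$. Thus (5) holds and $(x,z)\in\Sigma_1(\zeta)$ for small $z$. □

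### 5.2. Newton Directions

Consider a sequence of points $w\in\Sigma_j(\zeta)$, with $j$ fixed, such that

$$\zeta\to0,\qquad a_j(w)/z\to r\in I_j.\tag{7}$$

We suppress the sequence index and write $\kappa=\kappa_j(r)$.

**Lemma 5.3.** *Eventually $w$ is ordinary and $\nabla^2h(w)$ is positive definite. If $d$ is the Newton direction at $w$, then $\Delta=c\kappa z\,d$ satisfies*

$$\Delta_x\to X_{j+1}-X_j,\qquad\langle q_j,\Delta_x\rangle=o(z),\qquad\Delta_z=-\kappa z+o(z).\tag{8}$$

*Proof.* We have $\lambda\to\lambda_j$ and $\xi/z\to1+b_jr\ne0$. In particular $w$ is eventually ordinary. Near $w$ we have $\mu_j=0$ and $a_i=0$ for $i\neq j$. Denote derivatives in a direction $d=(d_x,d_z)$ by dots. Then

$$d_z=\dot\xi-b_j\dot a_j,\qquad\dot\theta=E_{\xi\xi}\dot\xi+E_{\xi\lambda}\dot\lambda,\qquad\langle q_j,d_x\rangle=A_{jj}\dot a_j-b_j\dot\theta.\tag{9}$$

By (6) and the independence of $q_j$ and $\bar q$, the equation $\nabla^2h\,d=-\nabla h$ is equivalent to

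$$\begin{aligned}
\dot a_j&=-a_j,\\
E_{\xi\lambda}\dot\xi+E_{\lambda\lambda}\dot\lambda&=-E_\lambda,\\
E_{\xi\xi}\dot\xi+E_{\xi\lambda}\dot\lambda+c(\dot\xi-b_j\dot a_j)&=-(1+\theta+cz).
\end{aligned}$$

Put $\pi=\xi\dot\lambda/\ell$, multiply the second equation by $\ell^2/\xi$, and insert the first into the third. Lemma 4.2 gives

$$\left[\begin{pmatrix}-1&1\\ c+1/\ell_j&-1/\ell_j\end{pmatrix}+o(1)\right]\begin{pmatrix}\dot\xi\\ \pi\end{pmatrix}=\begin{pmatrix}0\\-1\end{pmatrix}+o(1).$$

The limit matrix has determinant $-c\ne0$.

The same elimination for $\nabla^2h\,d=0$ yields $\dot a_j=\dot\xi=\dot\lambda=0$, and then $d=0$ by (9). So the Hessian is eventually invertible, and it is positive definite by convexity.

For the Newton direction we obtain $\dot\xi\to-1/c$ and $\pi\to-1/c$. Hence $\dot\theta=(\dot\xi-\pi)/\ell_j+o(1)\to0$. Now (9) gives $d_z\to-1/c$ and $\langle q_j,d_x\rangle\to0$, which are the last two claims in (8). Finally,

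$$\langle\bar q,\Delta_x\rangle=\frac{c\kappa z\ell\pi}{\xi}\to-\frac{\kappa\ell_j}{1+b_jr}=\lambda_{j+1}-\lambda_j.$$

Since also $\langle q_j,\Delta_x\rangle\to0=\langle q_j,X_{j+1}-X_j\rangle$, the first claim follows. □

### 5.3. Step Sizes

**Proposition 5.1.** *Assume (C) and let $\bar\kappa=\frac12\min_j\min_{I_j}\kappa_j$. For all sufficiently small $\zeta$, all $j$, and all $w\in\Sigma_j(\zeta)$, the Hessian $\nabla^2h(w)$ is positive definite and equals $S''(w)$. Every $\epsilon$-admissible step from $w$ ends at a point $(x',z')\in\Sigma_{j+1}(\zeta)$ with $z'\le(1-\bar\kappa)z$.*

*Proof.* If the assertion fails, there is a sequence of counterexamples satisfying (7). We show that the assertion holds eventually along every such sequence. The statement on $S''$ follows from Lemma 5.3.

Choose $\epsilon'\in(\epsilon,1)$ such that the conditions in (C) hold at the limit $r$ for all $|\vartheta-1|\le\epsilon'$. Put $r_\pm=(1\pm\epsilon')\kappa/L_j$. All limits below are uniform in $r'\in[r_-,r_+]$.

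*Step 1: a piece of the search line.* Consider the following equation for $\sigma$:

$$\eta_{j+1}(x+\sigma\Delta_x)=A_{j+1,j+1}r'z-b_{j+1}E_\xi\big(z+\sigma\Delta_z+b_{j+1}r'z,\ \lambda+\sigma\langle\bar q,\Delta_x\rangle\big).\tag{10}$$

On a small fixed interval around $\sigma=1$, the left side converges in $C^1$ to $L_j(\sigma-1)$. The right side converges in $C^1$ to $0$ by Lemma 4.2 and (8). So (10) eventually has a unique solution $\sigma(r')$ in this interval. It is continuous in $r'$ and tends to $1$. The point $w'=(x',z')=w+\sigma(r')\Delta$ satisfies

$$x'\to X_{j+1},\qquad z'/z\to1-\kappa.$$

*Step 2: the active set on this piece.* Let $a'_{j+1}=r'z$ and $a'_i=0$ otherwise. Let $\theta'$ and $\mu'$ be the quantities in (5) formed from $a'$ and $w'$. Equation (10) says $\mu'_{j+1}=0$. For $i\notin\{j,j+1\}$ we have $\mu_i'\to-\eta_i(X_{j+1})>0$.

For the index $j$, (8) and $\mu_j(w)=0$ give

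$$\eta_j(x')=\eta_j(x)+o(z)=A_{jj}rz-b_j\theta+o(z).$$

By Lemma 4.2 and the definition of $\kappa$,

$$\frac\theta z\to\frac{1+b_jr}{\ell_j}=\frac{1-\kappa+b_jr}{\ell_{j+1}},\qquad\frac{\theta'}z\to\frac{1-\kappa+b_{j+1}r'}{\ell_{j+1}}.$$

Consequently

$$\frac{\mu_j'}z=A_{j,j+1}r'-A_{jj}r-b_j\frac{\theta'-\theta}z+o(1)\to\Phi_j(r,r')>0.$$

Thus $a'$ solves (5), and $a(w')=a'$.

Both $\eta_j(x')$ and $\eta_{j+1}(x')$ are $O(z)$, so $\|x'-X_{j+1}\|=O(z)=o(\sqrt{z'})$. Also $a'_{j+1}/z'\to r'/(1-\kappa)\in\operatorname{int}I_{j+1}$. Hence eventually all these points $w'$ satisfy $z'\le(1-\bar\kappa)z$ and lie in $\Sigma_{j+1}(\zeta)$.

*Step 3: every admissible step ends on this piece.* The function $\tau(\sigma)=\langle\nabla h(w+\sigma\Delta),\Delta\rangle$ is nondecreasing. From (6), (8), and $\langle q_{j+1},\Delta_x\rangle\to L_j$ we get

$$\tau(0)=-\kappa z+o(z),\qquad\tau(\sigma(r'))=(L_jr'-\kappa)z+o(z).$$

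In particular $\tau(\sigma(r_\pm))=\pm\epsilon'\kappa z+o(z)$. An admissible step satisfies $|\tau(\sigma)|\le\epsilon|\tau(0)|$. By monotonicity it eventually has $\sigma(r_-)<\sigma<\sigma(r_+)$. The intermediate value theorem then gives $\sigma=\sigma(r')$ for some $r'\in[r_-,r_+]$. □

### 5.4. Choice of Parameters

It remains to satisfy (C). For a vector $\omega\in\mathbb R^N$ define

$$\Phi_j^\infty(r,r')=\omega_j(\omega_{j+1}r'-\omega_jr)+\lambda_{j+1}b_j(b_{j+1}r'-b_jr).$$

**Lemma 5.4.** *Let $I_j\subset(0,\infty)$ be compact intervals containing $1$. Suppose that for all $j$, $r\in I_j$, and $|\vartheta-1|\le\epsilon$,*

$$(1+b_jr)(\lambda_j-\lambda_{j+1})>0,\qquad \hat r:=\vartheta\,\frac{1+b_jr}{1+b_j}\in\operatorname{int}I_{j+1},\qquad\Phi_j^\infty(r,\hat r)>0.\tag{11}$$

*Then (C) holds for all large $t$ with*

$$A=\frac{bb^T}t+\frac{\omega\omega^T}{t^2}+\frac I{t^3},\qquad L_j=\frac{\kappa_j(1)}{1-\kappa_j(1)}.$$

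*Proof.* The matrix $A-bb^T/t$ is positive definite. On $I_j$ the function $\kappa_j$ is positive and tends to $0$ as $t\to\infty$. Both $r'=\vartheta\kappa_j(r)/L_j$ and $r'/(1-\kappa_j(r))$ tend to $\hat r$. Finally,

$$t^2\Phi_j(r,r')=\omega_j(\omega_{j+1}r'-\omega_jr)-\frac rt+\frac{t\lambda_{j+1}}{t+\lambda_{j+1}}\,b_j(b_{j+1}r'-b_jr)\to\Phi_j^\infty(r,\hat r).$$

All limits are uniform on the compact set of pairs $(r,\vartheta)$. □

If the weights $\lambda_j$ were all equal, $\sum_j\Phi_j^\infty(1,1)$ would be minus a sum of squares. Condition (11) therefore relies on the dependence of the reduced Hessian on the multiplier $\lambda$, that is, on curvature.

**Lemma 5.5.** *If $\inf\Lambda=0$, then for every $\epsilon\in[0,1)$ condition (11) can be satisfied with $N=3$.*

*Proof.* Choose $\Theta\ge2$ with $\Theta>1/(1-\epsilon)$, so that $\Theta^{-1}<\vartheta<\Theta$. Put

$$I_1=[\Theta^{-5},\Theta^5],\quad I_2=[\Theta^{-2},\Theta^2],\quad I_3=[\Theta^{-3},\Theta^3],\qquad b_1=\Theta^{-5},\quad b_3=-2\Theta^3,$$

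and let $b_2>0$. The first condition in (11) holds for any $\lambda_1>\lambda_2>\lambda_3$.

For $r\in I_j$ the quotient $(1+b_jr)/(1+b_j)$ lies in $[\frac12,2]$ if $j=1$, between $1$ and $r$ if $j=2$, and in $[r/2,2r]$ if $j=3$. This gives the second condition.

Since $r/\hat r\le\Theta^{10}$, the third condition follows from

$$\begin{aligned}
\omega_1\omega_2+\lambda_2b_1b_2&>\Theta^{10}(\omega_1^2+\lambda_2b_1^2),\\
\omega_2\omega_3+\lambda_3b_2b_3&>\Theta^{10}(\omega_2^2+\lambda_3b_2^2),\\
\omega_3\omega_1+\lambda_1b_3b_1&>\Theta^{10}(\omega_3^2+\lambda_1b_3^2).
\end{aligned}$$

Fix $\lambda_1>\lambda_2$ in $\Lambda$, $\omega_2=1$, and $\omega_3=2\Theta^{10}$. Choose $\omega_1$ large enough for the last inequality, then $b_2$ large enough for the first, and then $\lambda_3\in(0,\lambda_2)$ small enough for the second. □

For general $\psi$ the interval $\Lambda$ may be very short. We compensate by using more edges.

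**Lemma 5.6.** *For every $\Lambda$, condition (11) can be satisfied with some $N$ and some $\epsilon>0$.*

*Proof.* Fix $\lambda^-<\lambda^+<\lambda_1$ in $\Lambda$. For an integer $l\geq1$ put $N=2l+2$ and

$$b=(0,1,\dots,l-1,l,l-1,\dots,1,0,-2).$$

Choose the remaining $\lambda_j\in\Lambda$ decreasing, with $\lambda_{l+1}>\lambda^+$ and $\lambda_{l+2}<\lambda^-$. Then $(1+b_j)(\lambda_j-\lambda_{j+1})>0$ for all $j$. The numbers $\beta_j=\lambda_{j+1}b_j(b_{j+1}-b_j)$ satisfy

$$\sum_j\beta_j\ge\lambda^+\frac{l(l-1)}2-\lambda^-\frac{l(l+1)}2-4\lambda_1.$$

Fix $l$ so large that their mean $\bar\beta$ is positive. There are cyclically indexed numbers $\alpha_j$ with $\alpha_{j+1}-\alpha_j=\bar\beta-\beta_j$. For $\omega_j=\Omega+\alpha_j/\Omega$ we get

$$\Phi_j^\infty(1,1)=\bar\beta+\alpha_j(\bar\beta-\beta_j)/\Omega^2,$$

which is positive for large $\Omega$.

Choose a compact interval $I_1\subset(0,\infty)$ with $1$ in its interior, so small that $(1+b_jr)(\lambda_j-\lambda_{j+1})>0$ and $\Phi_j^\infty(r,r')>0$ for all $j$ and all $r,r'\in I_1$. Then choose successively $I_N,\dots,I_2\subset I_1$, each with $1$ in its interior, such that $r\mapsto(1+b_jr)/(1+b_j)$ maps $I_j$ into $\operatorname{int}I_{j+1}$. For $j=1$ this inclusion holds automatically, because $b_1=0$. So (11) holds for $\epsilon=0$, and by compactness for small $\epsilon>0$. □

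**Example 5.1.** The last paragraph also applies to

$$(\lambda_j)=(42,41,40,1),\qquad b=(0,4,8,-2),\qquad\omega=(29,30,10,20),$$

for which the numbers $\Phi_j^\infty(1,1)$ are $29,40,20,12$. For the unit disc, $\delta<1/43$, and large $t$, these data satisfy (C) with exact line search.

## 6. Limits of Global Convergence

**Definition 6.1.** An *$\epsilon$-trap* is a problem (1) that satisfies (A1)–(A4), has $m=3$, $C=0$, and quadratic $J_0$, and has the following two properties.

1. Near $w^*$ the functional $h$ is $C^4$ with positive definite Hessian.
2. There is a nonempty open set of initial iterates from which every sequence (2) with $\epsilon$-admissible step sizes behaves as follows. It is bounded, all Hessians $\nabla^2h(w^\nu)$ exist, are positive definite, and equal $S''(w^\nu)$, and $u(w^\nu)$ converges to a point $\bar u$ with $\|B\bar u-g\|=1$.

In particular $\|\nabla h(w^\nu)\|\to1$, so no accumulation point solves the dual problem.

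**Theorem 6.1.** *Let the closed convex set $K$ have a curved boundary piece. For every $\delta\in(0,1)$ and $\epsilon\in[0,1)$ there is an $\epsilon$-trap in which $\varphi$ is the indicator functional of $K\times[0,\infty)^3\times\mathbb R$. There is also one in which $\varphi$ is the indicator functional of $K^5$.*

*Proof.* By Lemmas 4.1(a), 5.5, and 5.4, there is a problem (4) with $\psi=\chi_K$ and $N=3$ that satisfies (C). Choose $c$ by Lemma 5.1 and then $\zeta$ by Proposition 5.1. The set $\Sigma_1(\zeta)$ is open and nonempty by Lemma 5.2. For $w^0\in\Sigma_1(\zeta)$, induction gives

$$w^\nu\in\Sigma_{\nu+1}(\zeta),\qquad0<z^\nu\le(1-\bar\kappa)^\nu z^0.$$

Hence the iterates are bounded, and their accumulation points are the vertices $(X_j,0)$. The components $a$, $v$, and $s$ of $u(w^\nu)$ are $O(z^\nu)$. So $u(w^\nu)\to0$, while $\|g\|=1$. This proves the first statement.

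For the second, let $\hat{\mathbf n}=\mathbf n/\|\mathbf n\|$. Choose $\bar a>0$ such that $-\alpha\hat{\mathbf n}$ lies in the relative interior of $K$ for $0<\alpha<\bar a$. Replace the four scalar unknowns by blocks $u_1,\dots,u_4\in K$ through

$$a_i=-\langle\hat{\mathbf n},u_i\rangle\quad(i=1,2,3),\qquad s=-4-8\langle\hat{\mathbf n},u_4\rangle/\bar a,$$

and add $\frac12\sum_{i=1}^4\|\Pi_{\hat{\mathbf n}^\perp}u_i\|^2$ to $J_0$. The new energy is quadratic and strongly convex.

Every feasible point has $a\ge0$. Conversely, all values $0\le a_i<\bar a$ and $|s|<4$ are attained at feasible points where the added term vanishes. So the new dual functional agrees with $h$ on the open set

$$O=\{w:\ \max_ia_i(w)<\bar a,\ |s(w)|<4\}.$$

By Lemma 5.1 we may assume $w^*\in O$, which gives (A4) and the first property of a trap. For small $\zeta$, all $\Sigma_j(\zeta)$ lie in $O$.

At a point of $\Sigma_j(\zeta)$ the blocks $u_j$ and $u_4$ lie in the relative interior of $K$, and their matrices $D_i$ equal $\Pi_{\operatorname{aff}K}$. The other two new blocks have $p_i=\mu_i\hat{\mathbf n}$, so $D_i\hat{\mathbf n}=0$ whether or not they are truncated. The components of the new blocks orthogonal to $\hat{\mathbf n}$ are thus decoupled in $Z$, and $B$ annihilates them. Hence $S'$ is unchanged.

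Finally, Step 3 of the proof of Proposition 5.1 uses only convexity and gradients at points of $\Sigma_j(\zeta)\cup\Sigma_{j+1}(\zeta)$. The proposition therefore also holds for the new problem. □

**Theorem 6.2.** *Let $\psi$ be curved. Then there are $N$ and $\delta_0,\epsilon>0$, and a problem with $\varphi(v,a,s)=\psi(v)+\sum_{j=1}^N\chi_{[0,\infty)}(a_j)$, that is an $\epsilon$-trap for all $\delta<\delta_0$.*

*Proof.* Repeat the first part of the previous proof, using Lemmas 4.1(b) and 5.6 in place of Lemmas 4.1(a) and 5.5. □

For the characterization we use two standard facts from [1, Chapter 2]. A set defined by a first-order formula in semialgebraic data is semialgebraic. Every semialgebraic set is a finite disjoint union of connected smooth submanifolds, and in particular has finitely many connected components.

**Theorem 6.3.** *(a) For a proper, convex, lower semicontinuous, semialgebraic function $\psi$, consider all problems satisfying (A1)–(A4) in which each $\varphi_i$ is either $\psi$ or a function of one variable. Method (2) with exact line search converges to $w^*$ for all these problems, all $\delta\in(0,1)$, and all $w^0$ if and only if $\psi$ is flat.*

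*(b) Fix $\delta\in(0,1)$ and a nonempty closed convex semialgebraic set $K$. Consider all problems satisfying (A1)–(A4) with $\varphi_i=\chi_K$ for all $i$. Method (2) with exact line search converges to $w^*$ for all these problems and all $w^0$ if and only if $K$ is a polyhedron.*

*In both cases, convergence then holds for all efficient step sizes.*

*Proof.* Sufficiency and the last statement follow from Theorem 3.1.

(a) The map $P_\psi$ and the set of regular points are semialgebraic. If $\psi$ is not curved, the reduced space is constant on each of the finitely many components of this set, so $\psi$ is flat. Hence Theorem 6.2 applies whenever $\psi$ is not flat.

(b) By Theorem 6.1 it suffices to show that $K$ is a polyhedron if it has no curved boundary piece. Work in $\operatorname{aff}K$, of dimension $k$, and assume $\partial K\neq\emptyset$. Then $\partial K$ is a topological $(k-1)$-manifold and a finite union of connected smooth submanifolds. Those of dimension $k-1$ are open in $\partial K$ by invariance of domain, and their union is dense. Their shape operators vanish, so each lies in a supporting hyperplane. Thus $\partial K$ is covered by finitely many supporting hyperplanes.

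A segment from an interior point of $K$ to a point outside $K$ crosses one of these hyperplanes. Hence $K$ is the intersection of the corresponding half-spaces. □

**Remark 6.1.** The adaptive rule of [5, Theorem 4.3] takes a full step without line search only if $\|d^\nu\|$ lies below a bound that never increases. By (8), $\|d\|\to\infty$ uniformly on $\Sigma_j(\zeta)$ as $\zeta\to0$. For a given initial bound and small $\zeta$, this rule is never triggered and does not prevent the failure.

**Remark 6.2.** The regularization in $S''$ acts only on the exact kernel of $S'$. In the examples this kernel is trivial, while the smallest eigenvalue tends to zero. A shift such as $S'(w)+\|\nabla h(w)\|I$, of the kind used in semidefinite programming [14], restores convergence with efficient step sizes for every $\varphi$. Indeed, on a sublevel set its condition number is bounded as long as $\|\nabla h\|$ stays away from zero. Theorem 6.3 says for which semialgebraic block terms the method can do without such an additional safeguard.

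**Remark 6.3.** The examples use a quadratic energy that couples the blocks, together with specially chosen $B$ and $g$. We make no claim about block diagonal energies, generic data, particular finite element discretizations, or backtracking rules that do not enforce (3).
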